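\documentclass[11pt]{article}
\usepackage{geometry,amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\var}{var}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\KL}{\mathrm{KL}}

\begin{document}

\title{\bf Edges of unrestricted Gaussian graphical models can be tested if and only if $p\le n+o(n/\log n)$}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Closed-form Bayes factors for conditional independence under the Gaussian conjugate model remain defined when the number of variables $p$ exceeds the sample size $n$. Their calibration, however, averages over one particular prior on the null hypothesis. This article asks for which $p$ the evidence for an edge can survive every choice of that prior. The boundary turns out to lie beyond $p=n$. If $p-n=o(n/\log n)$, the data can certify that the covariance matrix is far from singular. We then obtain tests whose error is controlled over all covariance matrices and which detect partial correlations of size $n^{-1/2+\epsilon}$ at well-conditioned alternatives. Outside this range no such test is consistent, even for strong edges. When $p-n$ is of larger order than $n/\log n$, we construct a prior without the edge that reproduces the predictive law of the conjugate model up to a vanishing total variation distance.
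\end{abstract}

\section{Introduction}

In a Gaussian graphical model with covariance matrix $\Sigma$ and precision matrix $\Omega=\{\omega_{ij}\}$, the edge $(i,j)$ is absent when $\omega_{ij}=0$. For $p<n$ the sample partial correlation gives a test of this hypothesis that is valid for every $\Sigma$, and Giudici (1995) gave a Bayesian counterpart. Both require inverting the sample covariance matrix. Leday and Richardson (2018) obtained a closed-form Bayes factor that needs no such inverse, together with a Beta tail probability that is exact for all $n$ and $p$. This exactness holds on average over the null prior, which is derived by the conditioning rule of Dickey (1971). It is natural to ask how far past $p=n$ the evidence can be made independent of that choice.

Most positive results for $p>n$ restrict the covariance matrix under the null hypothesis as well as under the alternative. Ren et al.\ (2015) assume sparsity. Kong and Valiant (2018) replace sparsity by known bounds on the eigenvalues, and Lu (2026) studies optimal estimation under such bounds when $p$ is proportional to $n$. Without restrictions the known results are negative. Wasserman et al.\ (2013) bound the worst-case width of confidence intervals and conclude that reliable inference needs $p<n$. Kong and Valiant (2018, Theorem 3) show that a noiseless regression cannot be told from pure noise when $n\le cp$, for some constant $c$. Lundborg et al.\ (2022) show that no valid test has power when the conditioning variable is infinite-dimensional. Relatedly, a rank-one perturbation of the identity below the spectral threshold cannot be detected consistently (Onatski et al., 2013; Perry et al., 2018). For a perturbation that makes $\Sigma$ singular, this is the case when $p/n$ has a limit above one. To our knowledge it has not been determined how large $p-n$ may be if a test must be valid for all $\Sigma$ but need only have power at well-conditioned ones.

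This article shows that the answer is governed by
\[
\beta_n=\frac{(p-n)\log n}{n}.
\]
For $p\ge n$, consistent testing is possible if and only if $\beta_n\to0$. In that case partial correlations of size $n^{-1/2+\epsilon}$ are detected. If $\beta_n\to\infty$, a partial correlation of $0.99$ cannot be detected better than by guessing. The negative result rests on the conjugate model itself: we enlarge it to a family of priors with explicit predictive densities, rich enough to conceal a zero eigenvalue. The positive result rests on an estimate of the number of very small eigenvalues of $\Sigma$, whose variance is bounded uniformly over all spectra in $(0,1]$.

Section~\ref{bg} recalls the conjugate model. Section~\ref{BF} constructs the null prior. Section~\ref{rec} gives the tests and the threshold, and Section~\ref{disc} lists open questions. Proofs are collected in the Appendix.

\section{Background}\label{bg}

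\subsection{Notation}

The $n\times p$ matrix $Y$ has independent rows $y_1,\dots,y_n$ with law $N_p(0,\Sigma)$, and $S=Y^TY$. Partial correlations are $\rho_{ij}=-\omega_{ij}(\omega_{ii}\omega_{jj})^{-1/2}$. For a fixed pair $a=\{i,j\}$ with complement $b$, let $\mathcal H_0$ be the set of \emph{all} positive definite $\Sigma$ with $\omega_{ij}=0$. A null prior is a probability law on $\mathcal H_0$. For any prior $\Pi$, we write $P_\Pi$ for the predictive law of $Y$.

The determinant is $|\cdot|$, the operator norm is $\|\cdot\|$ and the Loewner order is $\preceq$. Functions act on symmetric matrices through their eigenvalues. Total variation distance and Kullback--Leibler divergence are $\TV$ and $\KL$, and $(n)_k=n(n-1)\cdots(n-k+1)$. The letters $c$ and $C$ denote positive absolute constants that may change between lines. Limits are taken as $n\to\infty$.

\subsection{The Gaussian conjugate model}

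The prior of Leday and Richardson (2018), with identity target, is $\Sigma\sim IW_p(\lambda I_p,\delta)$, where $\lambda=\delta-p-1>0$. Put $B=\Sigma_{bb}^{-1}\Sigma_{ba}$ and $\Psi=\Sigma_{aa}-\Sigma_{ab}B$, so that the correlation of $\Psi$ is $\rho_{ij}$. Under the prior, $\Sigma_{bb}$ is independent of $(B,\Psi)$, and
\begin{equation}\label{GC}
\Sigma_{bb}\sim IW_{p-2}(\lambda I,\delta-2),\qquad
\mathrm{vec}(B)\mid\Psi\sim N(0,\Psi\otimes\lambda^{-1}I),\qquad \Psi\sim\mu,
\end{equation}
with $\mu=IW_2(\lambda I,\delta)$. We allow any law $\mu$ on positive definite $2\times2$ matrices and call the resulting prior $\Pi_\mu$. A point mass gives $\Pi_\Psi$, the conjugate model with an edge of prescribed strength.

The tail probabilities of Leday and Richardson are computed from
\[
Z=Y_a^TMY_a,\qquad M=(I_n+Y_bY_b^T/\lambda)^{-1}.
\]
They show that $Z\sim W_2(\Psi,n)$ under $P_{\Pi_\Psi}$. Hence a fixed non-zero $\rho_{ij}$ produces an exponentially small tail probability, whatever the value of $p$.

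We shall need the law of $M$. If an $n\times r$ matrix $X$, with $r\ge n$, has density $g(XX^T)$, then $W=XX^T$ has density proportional to $|W|^{(r-n-1)/2}g(W)$. The substitution $W=M^{-1}-I$ has Jacobian $|M|^{-n-1}$. Therefore, up to constants,
\begin{equation}\label{jac}
\text{density }|I+XX^T|^{-(\lambda+r+n+1)/2}\text{ for }X
\quad\text{gives}\quad
|M|^{\lambda/2}|I-M|^{(r-n-1)/2}
\end{equation}
as the density of $M=(I+XX^T)^{-1}$ on $\{0\prec M\prec I_n\}$. Under \eqref{GC} this applies to $X=Y_b/\sqrt\lambda$, with $r=p-2$.

\section{Bayes factors}\label{BF}

\subsection{A null prior that reproduces the alternative}

Our first result is a finite-sample bound.

\begin{theorem}\label{thm1}
Let $n\ge2$, $p\ge n+7$ and $\delta>p+1$. For every $\mu$ there is a null prior $\Pi_0$ such that
\[
\TV(P_{\Pi_\mu},P_{\Pi_0})^2\le 1-\exp\left[-\frac{C\,n\delta}{\{(p-n)\log\min(n,p-n)\}^2}\right].
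\]
\end{theorem}

\begin{remark}
The bound does not involve $\mu$, so it is the same for weak and strong edges. If $\delta=O(p)$ and $\beta_n\to\infty$, it tends to zero. Every test of level $\alpha$ on $\mathcal H_0$ then has power at most $\alpha+o(1)$ under $P_{\Pi_\mu}$. In particular, no recalibration of the closed-form Bayes factor can be both valid on $\mathcal H_0$ and powerful under the conjugate model.
\end{remark}

\begin{remark}
The prior $\Pi_0$ explains the dependence between $i$ and $j$ by a linear combination of the other variables that has very small variance. Hiding a confounder in this way is familiar from hardness proofs; see Shah and Peters (2020) and Kong and Valiant (2018). The difficulty is that a very small eigenvalue of $\Sigma_{bb}$ leaves a trace in the sample spectrum. The next subsection removes that trace.
\end{remark}

\subsection{Concealing a zero eigenvalue}

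Let $\mathcal F_J$ be the class of functions
\[
\varphi(x)=\prod_{l=1}^J\frac{1+z_lx}{1+z'_lx},\qquad z_l,z'_l\in[0,1],
\]
with $\mathcal F_0=\{1\}$. The density in \eqref{jac} can be multiplied by $|\varphi(M)|$ and still come from a mixture of Gaussian samples.

\begin{proposition}\label{prop1}
Let $r\ge n$, $\lambda>0$ and $\varphi\in\mathcal F_J$ with $2J\le n$. There is a prior on positive definite $r\times r$ matrices such that, for an $n\times r$ matrix $X$ drawn from its predictive law, $(I+XX^T)^{-1}$ has density proportional to
\[
|M|^{\lambda/2}\,|I-M|^{(r-n-1)/2}\,|\varphi(M)|.
\]
\end{proposition}

Lowering the rank by one removes a factor $|I-M|^{1/2}$. We therefore want $\varphi(x)$ to imitate $(1-x)^{1/2}$. The discrepancy is measured by
\[
R_\varphi(x)=1+2(1-x)\varphi'(x)/\varphi(x),
\]
which vanishes for $(1-x)^{1/2}$.

\begin{proposition}\label{prop2}
There is an absolute constant $C_1>1$ with the following property. For every integer $K\ge1$ there exist $J\le C_1^K$ and $\varphi\in\mathcal F_J$ such that
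\begin{equation}\label{R}
|R_\varphi(x)|\le2\min\left\{1,\frac1{K\sqrt{1-x}}\right\},\qquad 0\le x<1.
\end{equation}
\end{proposition}

\begin{proposition}\label{prop3}
Let $h=p-n-3\ge4$, and let $\varphi\in\mathcal F_J$ satisfy \eqref{R} and $8J\le h$. For $0\le\theta\le1$ define probability densities on $\{0\prec M\prec I_n\}$ by
\[
f_\theta(M)\propto|M|^{\lambda/2}\,|I-M|^{(h-\theta)/2}\,|\varphi(M)|^{\theta}.
\]
Then $\KL(f_0\|f_1)\le4n\delta/(hK)^2$. If $\varphi=1$, we also have $\KL(f_0\|f_1)\le n/\{4(h-1)\}$.
\end{proposition}

Here $f_0$ is the law of $M$ in the conjugate model, and $f_1$ is its law under a prior of rank one less. We can afford $K$ of order $\log\min(n,p-n)$, which is the source of the logarithm in Theorem~\ref{thm1}.

\begin{remark}
The glioblastoma data of Leday and Richardson (2018) have $n=532$ and $p=14{,}827$. For these dimensions the choice $\varphi=1$ and Pinsker's inequality already give a null prior within total variation distance $0.07$, for every $\delta$ and $\mu$. A test of level $5\%$ on $\mathcal H_0$ thus has power below $12\%$ under $P_{\Pi_\Psi}$, however strong the edge.
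\end{remark}

\section{Graph structure recovery}\label{rec}

Throughout this section $p\ge n$.

\subsection{A certificate of non-singularity}

An unbiased estimator of $(I-\Sigma)^k$ is
\[
\widehat A_k=\frac1{(n)_k}\sum_{l_1,\dots,l_k\ \mathrm{distinct}}(I-y_{l_1}y_{l_1}^T)\cdots(I-y_{l_k}y_{l_k}^T),\qquad \widehat A_0=I.
\]
For integers $1\le K_1\le K_2$ and $K_3\ge1$ define
\[
\Lambda=\sum_{k=K_1}^{K_2}\frac1k,\qquad
\widehat N=\frac1\Lambda\sum_{k=K_1}^{K_2}\frac{\tr\widehat A_k}{k},\qquad
\widehat\omega_{ij}=\sum_{k=0}^{K_3-1}(\widehat A_k)_{ij}.
\]
Suppose that $\Sigma\preceq I$. Each eigenvalue then contributes a non-negative amount to $E\widehat N$. The contribution is nearly one for eigenvalues well below $1/K_2$, and nearly zero for those well above $1/K_1$.

Estimating spectral moments by sums over cycles follows Kong and Valiant (2017, 2018). Counting small values by a polynomial parallels support size estimation (Wu and Yang, 2019). What we need in addition is a variance bound in which the base of the exponential is exactly $p/n$, for every spectrum.

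\begin{proposition}\label{prop4}
Let $4\le n\le p$, $0\prec\Sigma\preceq I$ and $K_2,K_3\le\sqrt n$. Then
\[
\var(\widehat N)\le C\left(\frac pn\right)^{K_2}\left(\frac1\Lambda+\frac1{\Lambda^2}\right),\qquad
\var(\widehat\omega_{ij})\le C\left(\frac pn\right)^{K_3}\frac{K_3^2\,\omega_{ii}\omega_{jj}}{n}.
\]
\end{proposition}

\subsection{Multiplicity and error control}

Let $r_{ij}$ be the posterior partial correlation of Leday and Richardson (2018), computed with $\lambda=n^{7/8}$. That is, $r_{ij}=-U_{ij}(U_{ii}U_{jj})^{-1/2}$ with $U=(I+n^{-7/8}S)^{-1}$. Once small eigenvalues have been excluded, it is accurate for all pairs at once. The next result is a quantitative form of the usual deterministic equivalent of the resolvent (Rubio and Mestre, 2011).

\begin{proposition}\label{prop5}
Let $n\le p\le2n$ and $\eta I\preceq\Sigma\preceq I$. With probability at least $1-C/n$,
\[
\max_{i<j}|r_{ij}-\rho_{ij}|\le\frac C\eta\left(\frac{p-n}{n}+n^{-1/16}\right).
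\]
\end{proposition}

We now fix the tuning constants, which depend on $n$ and $p$ only:
\[
s=\min(1/\beta_n,\log n)^{1/5},\quad K_1=\lceil40s^2\log p\rceil,\quad K_2=\lceil s\rceil K_1,\quad K_3=\lceil4K_2\log n\rceil.
\]
Compute $S$, $\widehat N$, $\widehat\omega_{ij}$ and $r_{ij}$ from the rescaled data $Y/\sqrt{20s}$, whose precision matrix is $20s\,\Omega$. The certificate is the event
\[
\mathcal C=\{\|S\|\le n/2,\ \widehat N\le1/2\}.
\]

\begin{theorem}\label{thm2}
Suppose that $\beta_n\to0$, so that $s\to\infty$, and fix $\epsilon>0$. For all sufficiently large $n$ and every positive definite $\Sigma$:
\begin{enumerate}
\item[(i)] $\Pr(\mathcal C\text{ and }\max_{i<j}|r_{ij}-\rho_{ij}|>1/s)\le C/\log s$;
\item[(ii)] for each pair, $\Pr(\mathcal C\text{ and }|\widehat\omega_{ij}-20s\,\omega_{ij}|>n^{-1/2+\epsilon})\le C/\log s$;
\item[(iii)] if $s^{-1}I\preceq\Sigma\preceq sI$, then $\Pr(\mathcal C)\ge1-C/\log s$.
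\end{enumerate}
\end{theorem}

\begin{remark}
Select the pairs with $|r_{ij}|>1/s$ if $\mathcal C$ occurs, and select none otherwise. The family-wise error rate tends to zero uniformly over all $\Sigma$. For well-conditioned $\Sigma$, every edge with $|\rho_{ij}|>2/s$ is selected with probability tending to one. Likewise, reporting $r_{ij}\pm1/s$ on $\mathcal C$ and $[-1,1]$ otherwise gives simultaneous confidence intervals. This is compatible with Wasserman et al.\ (2013), because the width is not small in the worst case.
\end{remark}

\subsection{Consistency}

Fix $L>1$, $0<\epsilon<1/2$ and $0<\bar\rho<1$ with $(1+\bar\rho)/(1-\bar\rho)<L^2$. For $n^{-1/2+\epsilon}\le\rho_n\le\bar\rho$, define
\[
\mathcal H_1=\{\Sigma:L^{-1}I\preceq\Sigma\preceq LI,\ |\rho_{ij}|\ge\rho_n\},\qquad
\mathcal R_n=\inf_\phi\Big\{\sup_{\mathcal H_0}E\phi+\sup_{\mathcal H_1}E(1-\phi)\Big\},
\]
where the infimum is over all tests. Theorems~\ref{thm1} and~\ref{thm2} together give the main result.

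\begin{theorem}\label{thm3}
We have $\mathcal R_n\to0$ if and only if $\beta_n\to0$. If $\beta_n\to\infty$, then $\mathcal R_n\to1$.
\end{theorem}

\begin{corollary}\label{cor1}
Let $\delta/p\to A\in(1,\infty)$.
\begin{enumerate}
\item[(i)] Fix a non-diagonal $\Psi$. The Bayes factor of $\Pi_\Psi$ against $\Pi_0$ tends to infinity in $P_{\Pi_\Psi}$-probability for every sequence of null priors $\Pi_0$ if and only if $\beta_n\to0$.
\item[(ii)] Let $\beta_n\to\infty$ and take any sequence of laws $\mu$, for instance those of the conjugate model. There are null priors for which the Bayes factor of $\Pi_\mu$ against $\Pi_0$ tends to one in probability under both predictive laws.
\end{enumerate}
\end{corollary}

\begin{remark}
For $p<n$ one always has $\mathcal R_n\to0$. Use the classical test if $p\le n/2$, and otherwise keep only $p$ observations and apply Theorem~\ref{thm3}.
\end{remark}

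\section{Future work}\label{disc}

Theorem~\ref{thm2} locates the boundary, but its error bound decays far too slowly to recommend the procedure at present sample sizes. A certificate with sharp tail bounds would be useful. We have not determined the limit of $\mathcal R_n$ when $\beta_n$ has a positive finite limit. Last, the null prior of Theorem~\ref{thm1} uses ill-conditioned matrices, and Proposition~\ref{prop5} shows that this is unavoidable when $p/n\to1$. It remains to find how the boundary moves when the condition number under the null hypothesis is allowed to grow only at a prescribed rate.

\section*{References}
{\small\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}

Brascamp, H. J. and Lieb, E. H. (1976). On extensions of the Brunn--Minkowski and Pr\'ekopa--Leindler theorems. \emph{J. Funct. Anal.} 22, 366--389.

Dickey, J. M. (1971). The weighted likelihood ratio, linear hypotheses on normal location parameters. \emph{Ann. Math. Statist.} 42, 204--223.

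Giudici, P. (1995). Bayes factors for zero partial covariances. \emph{J. Statist. Plann. Inference} 46, 161--174.

Kong, W. and Valiant, G. (2017). Spectrum estimation from samples. \emph{Ann. Statist.} 45, 2218--2247.

Kong, W. and Valiant, G. (2018). Estimating learnability in the sublinear data regime. arXiv:1805.01626.

Leday, G. G. R. and Richardson, S. (2018). Fast Bayesian inference in large Gaussian graphical models. arXiv:1803.08155.

Lu, J. (2026). Optimal linear functional estimation for proportionally high-dimensional linear models. arXiv:2610.06875.

Lundborg, A. R., Shah, R. D. and Peters, J. (2022). Conditional independence testing in Hilbert spaces with applications to functional data analysis. \emph{J. R. Statist. Soc. B} 84, 1821--1850.

Macdonald, I. G. (1995). \emph{Symmetric Functions and Hall Polynomials}, 2nd edn. Oxford University Press.

Muirhead, R. J. (1982). \emph{Aspects of Multivariate Statistical Theory}. Wiley.

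Onatski, A., Moreira, M. J. and Hallin, M. (2013). Asymptotic power of sphericity tests for high-dimensional data. \emph{Ann. Statist.} 41, 1204--1231.

Perry, A., Wein, A. S., Bandeira, A. S. and Moitra, A. (2018). Optimality and sub-optimality of PCA I: spiked random matrix models. \emph{Ann. Statist.} 46, 2416--2451.

Ren, Z., Sun, T., Zhang, C.-H. and Zhou, H. H. (2015). Asymptotic normality and optimalities in estimation of large Gaussian graphical models. \emph{Ann. Statist.} 43, 991--1026.

Rubio, F. and Mestre, X. (2011). Spectral convergence for a general class of random matrices. \emph{Statist. Probab. Lett.} 81, 592--602.

Shah, R. D. and Peters, J. (2020). The hardness of conditional independence testing and the generalised covariance measure. \emph{Ann. Statist.} 48, 1514--1538.

Wasserman, L., Kolar, M. and Rinaldo, A. (2013). Estimating undirected graphs under weak assumptions. arXiv:1309.6933.

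Wu, Y. and Yang, P. (2019). Chebyshev polynomials, moment matching, and optimal estimation of the unseen. \emph{Ann. Statist.} 47, 857--883.
\par}

\appendix
\section{Proofs}

\begin{proof}[Proof of Proposition~\ref{prop1}]
Put $\nu=\lambda+r+n+1$ and $\alpha=\nu/2-J$, so that $\alpha>(r-1)/2$. For a positive definite $r\times r$ matrix $T$, let
\[
F(T)=|T|^{-\nu/2}|\varphi(T^{-1})|
=\prod_{l=1}^J|T+z_l'I|^{-1}\times|T|^{-\alpha}\prod_{l=1}^J|I+z_lT^{-1}|.
\]
We first show that $F$ is the Laplace transform of a positive measure on the positive definite cone. Each factor
\[
|T+z'I|^{-1}=(2\pi)^{-r}\int_{\mathbb R^{2\times r}}\exp[-\tr\{(T+z'I)V^TV\}/2]\,dV
\]
is the transform of a positive measure on the closed cone.

For the remaining factor we use two classical facts. The first is the dual Cauchy identity for Jack polynomials,
\[
\prod_{u,l}(1+x_uz_l)=\sum_\kappa P^{(2)}_\kappa(x)P^{(1/2)}_{\kappa'}(z).
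\]
Here all the polynomials have non-negative coefficients, and $P^{(2)}_\kappa$ is a positive multiple of the zonal polynomial $C_\kappa$ (Macdonald, 1995, Chapter VI, (5.4), (7.13$'$) and Section 10). Thus $\prod_l|I+z_lT^{-1}|$ is a finite non-negative combination of the $C_\kappa(T^{-1})$. The second fact is that, for $\alpha>(r-1)/2$,
\[
\int_{\Theta\succ0}e^{-\tr(T\Theta)/2}|\Theta|^{\alpha-(r+1)/2}C_\kappa(\Theta)\,d\Theta
\]
is a positive constant times $|T|^{-\alpha}C_\kappa(T^{-1})$ (Muirhead, 1982, Theorem 7.2.7). Convolving the measures of all factors gives $F(T)=\int e^{-\tr(T\Theta)/2}\,m(d\Theta)$, with $m$ positive and carried by $\{\Theta\succ0\}$.

Give the precision matrix $\Theta$ the measure $|\Theta|^{-n/2}e^{-\tr\Theta/2}\,m(d\Theta)$. Integrating the Gaussian likelihood of $X$ against it yields a constant times $F(I_r+X^TX)$. Since $X^TX$ and $XX^T$ have the same non-zero eigenvalues, this is proportional to
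\[
|I_n+XX^T|^{-\nu/2}\,\big|\varphi\{(I_n+XX^T)^{-1}\}\big|.
\]
The first factor is integrable and the second is bounded. By Tonelli's theorem the measure on $\Theta$ is finite, so it can be normalised. The change of variables in \eqref{jac} completes the proof.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop2}]
Define the polynomial $D$ of degree $K$ by
\[
D(\cos^2\vartheta)=\frac{\sin\{(2K+1)\vartheta\}}{(2K+1)\sin\vartheta}.
\]
Then $D(1)=1$ and $|D(x)|\le\min\{1,K^{-1}(1-x)^{-1/2}\}$ on $[0,1)$. The recurrence for Chebyshev polynomials of the second kind gives $|D|\le16^K$ on $[-2,-1]$. Put $t_k=1+k/(2K)$ and
\[
Q(x)=D(x)\,x^K\prod_{k=1}^{2K}\frac{1+t_k}{x+t_k}.
\]
On $[0,1]$ we have $(x+t_k)/(1+t_k)\ge(x+1)/2\ge\sqrt x$, so that $|Q|\le|D|$ there. Also $Q(1)=1$ and $Q$ is bounded at infinity. Partial fractions therefore give
\begin{equation}\label{pf}
\frac{Q(x)-1}{2(1-x)}=\sum_{k=1}^{2K}\frac{w_k}{x+t_k}.
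\end{equation}
Since
\[
\prod_{l\ne k}|t_l-t_k|=\frac{(k-1)!\,(2K-k)!}{(2K)^{2K-1}}\ge(2e)^{-2K},
\]
the residues satisfy $|w_k|\le16^K2^K9^K(2e)^{2K}\le C^K$.

We now approximate \eqref{pf} by a logarithmic derivative. Write $w_k=\lfloor w_k\rfloor+v_k$. The integer part is supplied exactly by the factor $(1+x/t_k)^{\lfloor w_k\rfloor}$. For the fractional part note that
\[
\frac{v_k}{x+t_k}=v_k\int_0^{1/t_k}\frac{du}{(1+ux)^2},\qquad
\frac{d}{dx}\log\frac{1+zx}{1+z'x}=\int_{z'}^{z}\frac{du}{(1+ux)^2}.
\]
Divide $[0,1/t_k]$ into $8K^2$ equal intervals. In each of them take the initial subinterval $[z',z]$ of relative length $v_k$, and include the factor $(1+zx)/(1+z'x)$. For $x\in[0,1]$ the integrand is $2$-Lipschitz in $u$, so the total error for this $k$ is at most $1/(4K^2)$.

Let $\varphi$ be the product of all these factors. Then $\varphi\in\mathcal F_J$ with $J\le2K(C^K+1+8K^2)\le C_1^K$. Moreover $\varphi'/\varphi$ differs from \eqref{pf} by at most $1/(2K)$ on $[0,1]$. Hence $|R_\varphi-Q|\le1/K$, which gives \eqref{R}.
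\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop3}]
We work in the space of symmetric matrices with the trace inner product. We have $f_\theta\propto e^{\theta u}f_0$, where
\[
u(M)=\log|\varphi(M)|-\tfrac12\log|I-M|,\qquad (I-M)\nabla u=\tfrac12R_\varphi(M).
\]
Taylor's formula for $\theta\mapsto\log E_0e^{\theta u}$ gives
\begin{equation}\label{taylor}
\KL(f_0\|f_1)=\int_0^1(1-\theta)\var_\theta(u)\,d\theta.
\end{equation}

For symmetric $H$ put $q(H)=\tr[\{(I-M)^{-1}H\}^2]$, and note that $q(H)\ge\tr H^2$. The Hessian of $-\log|I-M|$ is $q$. The functions $-\log|M|$ and $-\log|I+z_lM|$ are convex. The Hessian of $\log|I+z_l'M|$ is at least $-\tr H^2$. So the Hessian of $-\log f_\theta$ is at least
\[
\{(h-1)/2-J\}\,q\ge hq/4.
\]
The inequality of Brascamp and Lieb (1976) states that $\var(u)\le E\langle\nabla u,(\nabla^2V)^{-1}\nabla u\rangle$ under a density $e^{-V}$ with $\nabla^2V\succ0$ on an open convex set. Together with \eqref{R}, it yields
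\begin{equation}\label{BL}
\var_\theta(u)\le\frac1hE_\theta\tr R_\varphi(M)^2\le\frac4{hK^2}E_\theta\tr(I-M)^{-1}.
\end{equation}

The density $f_\theta$ vanishes on the boundary of its domain. Integration by parts along rays therefore gives $E_\theta\langle\nabla\log f_\theta,M\rangle=-n(n+1)/2$, that is,
\[
E_\theta\tr\big[\{hI-\theta R_\varphi(M)\}M(I-M)^{-1}\big]=n(n+1+\lambda).
\]
As $|R_\varphi|\le2$, we obtain
\[
E_\theta\tr(I-M)^{-1}\le n+\frac{n(n+1+\lambda)}{h-2}=\frac{n(\delta-5)}{h-2}\le\frac{2n\delta}h.
\]
Substitution in \eqref{BL} and \eqref{taylor} proves the first bound. If $\varphi=1$, then $R_\varphi=1$ and the Hessian is at least $(h-1)q/2$. Hence $\var_\theta(u)\le n/\{2(h-1)\}$, which proves the second.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm1}]
Let $n_0=\min(n,p-n)$. Take the largest $K\ge1$ with $C_1^K\le n_0/16$, and the function $\varphi$ of Proposition~\ref{prop2}. If there is no such $K$, take $K=1$ and $\varphi=1$. In both cases \eqref{R} holds and $K\ge c\log n_0$. Since $h\ge(p-n)/2$, we also have $2J\le n$ and $8J\le h$.

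Any $\Psi$ with correlation $\rho$ can be written as $\Psi=\ell\ell^T+\Psi_0$, where
\[
\ell=|\rho|^{1/2}\big(\psi_{11}^{1/2},\ \mathrm{sign}(\rho)\,\psi_{22}^{1/2}\big)^T,\qquad \Psi_0=(1-|\rho|)\,\mathrm{diag}(\psi_{11},\psi_{22}).
\]
We define $\Pi_0$ in terms of a small number $\varepsilon>0$. Draw independently $(B,\Psi)$ as in \eqref{GC}, a matrix $\Sigma'$ from Proposition~\ref{prop1} with $r=p-3$, and a Haar orthogonal matrix $O$ of order $p-2$. Set
\[
\Sigma_{bb}=\lambda\,O^T\,\mathrm{diag}(\Sigma',\varepsilon^2)\,O,\qquad v=O^Te_{p-2}/(\varepsilon\sqrt\lambda),
\]
where $e_{p-2}$ is the last coordinate vector. Complete $\Sigma$ by taking regression matrix $B+v\ell^T$ and residual covariance $\Psi_0$. Because $\Psi_0$ is diagonal and positive definite, $\Sigma\in\mathcal H_0$.

Under $P_{\Pi_0}$ the data can be written as
\[
Y_b=\sqrt\lambda\,[X,\varepsilon\xi]\,O,\qquad Y_a=Y_bB+\xi\ell^T+\mathcal E.
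\]
Here $X$ is as in Proposition~\ref{prop1}, $\xi=Y_bv\sim N_n(0,I)$ is independent of $(X,O,B,\Psi)$, and the noise $\mathcal E$ has independent $N_2(0,\Psi_0)$ rows.

Consider the following Markov kernel. Given an $n\times n$ matrix $W$ and a vector $\xi$, draw $(B,\Psi,\mathcal E)$ as above and a uniform $n\times(p-2)$ matrix $V$ with orthonormal rows. Output $Y_b=(\lambda W)^{1/2}V$ and $Y_a=Y_bB+\xi\ell^T+\mathcal E$. Applied to $(XX^T+\varepsilon^2\xi\xi^T,\xi)$, this kernel produces $P_{\Pi_0}$. Applied to $(M^{-1}-I,\xi)$, with $M\sim f_0$ independent of $\xi$, it produces $P_{\Pi_\mu}$.

The matrix $XX^T$ has a density, and translation is continuous in $L^1$. By dominated convergence, the law of $(XX^T+\varepsilon^2\xi\xi^T,\xi)$ converges in total variation to that of $(XX^T,\xi)$ as $\varepsilon\downarrow0$. Since $(I+XX^T)^{-1}\sim f_1$,
\[
\limsup_{\varepsilon\downarrow0}\TV(P_{\Pi_\mu},P_{\Pi_0})\le\TV(f_0,f_1).
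\]
Now apply Proposition~\ref{prop3} and the Bretagnolle--Huber inequality $\TV^2\le1-e^{-\KL}$. Enlarging $C$ makes the resulting inequality strict, so the stated bound holds for some $\varepsilon>0$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop4}]
We work in an eigenbasis of $\Sigma$, with eigenvalues $t_u\in(0,1]$. Write $I-y_ly_l^T=(I-\Sigma)-\Delta_l$. Then $(\Delta_l)_{uv}=(t_ut_v)^{1/2}\chi^l_{uv}$, where the arrays $\chi^l$ are independent and centred, and
\begin{equation}\label{wick}
E\chi^l_{uv}\chi^l_{u'v'}=\delta_{uu'}\delta_{vv'}+\delta_{uv'}\delta_{vu'}.
\end{equation}
For $d\le\sqrt n$ we shall use $p^d/(n)_d\le e\,(p/n)^d$.

\emph{Expansion.} Expand $\tr\widehat A_k$ according to the number $d$ of factors $\Delta_l$. A set of $d$ positions on a cycle of length $k$, with one position marked, is determined by the marked position and by gaps $g_1,\dots,g_d\ge1$ that sum to $k$. The sum over unmarked sets is therefore $k/d$ times the sum over gaps. The factor $k$ cancels the weight $1/k$ in $\widehat N$. With $u_0=u_d$ we get
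\[
\widehat N-E\widehat N=\sum_{d=1}^{K_2}\frac{(-1)^d}{d\Lambda}V_d,\qquad
V_d=\frac1{(n)_d}\sum_{l_1,\dots,l_d\ \mathrm{distinct}}\ \sum_{u_1,\dots,u_d}\pi(u)\prod_{m=1}^d\chi^{l_m}_{u_{m-1}u_m},
\]
where
\[
\pi(u)=\sum_{K_1\le g_1+\dots+g_d\le K_2}\ \prod_{m=1}^dt_{u_m}(1-t_{u_m})^{g_m-1}.
\]
This is the probability that a sum of independent geometric variables lies in $[K_1,K_2]$, so $0\le\pi\le1$. Let $G$ be geometric on $\{1,2,\dots\}$ with parameter $t_u$, where $u$ is uniform on $\{1,\dots,p\}$. Let $\Gamma_d$ be a sum of $d$ independent copies of $G$. Then
\[
\sum_u\pi(u)=p^d\Pr(K_1\le\Gamma_d\le K_2).
\]

\emph{Second moments.} Two products of $\chi$'s are uncorrelated unless they involve the same set of observations. So the $V_d$ are mutually uncorrelated. Each product has $2d$ index slots, and the cyclic structure pairs them by a perfect matching $\mathfrak m_0$, in which paired slots carry the same index. By \eqref{wick}, $(n)_dEV_d^2$ is a sum over those bijections between the slots of two products that map factors to factors.

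Such a bijection pulls the matching of the second product back to a matching $\mathfrak m$ of the first. It is determined by $\mathfrak m$ and the image of one slot, because alternating between factors and $\mathfrak m$ visits every slot. Hence each $\mathfrak m$ arises at most $2d$ times. The indices must be constant on each of the $c(\mathfrak m)$ cycles of $\mathfrak m_0\cup\mathfrak m$, so the bijection contributes at most $p^{c(\mathfrak m)}$. If $\mathfrak m=\mathfrak m_0$, it contributes at most $\sum_u\pi(u)$.

Wick's formula for the $d$th moment of a chi-squared variable with $p$ degrees of freedom gives
\begin{equation}\label{match}
\sum_{\mathfrak m}p^{c(\mathfrak m)}=p(p+2)\cdots(p+2d-2)\le p^de^{d^2/p},
\end{equation}
where the sum is over all perfect matchings and $\mathfrak m_0$ contributes $p^d$. Consequently
\begin{equation}\label{varN}
\var(\widehat N)\le\frac{2e}{\Lambda^2}\left(\frac pn\right)^{K_2}\sum_{d=1}^{K_2}\frac{\Pr(K_1\le\Gamma_d\le K_2)+e^{d^2/p}-1}{d}.
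\end{equation}
The terms $(e^{d^2/p}-1)/d\le2d/p$ sum to at most $2$.

\emph{A renewal inequality.} We claim that, whatever the spectrum,
\begin{equation}\label{renew}
\sum_{d\ge1}\frac{\Pr(\Gamma_d=k)}d\le\frac1k .
\end{equation}
Put $a_u=1-t_u$, and let $b_1,\dots,b_{p-1}$ be the roots of the derivative of $\prod_u(z-a_u)$. Then
\[
1-Ex^G=\frac{1-x}p\sum_u\frac1{1-a_ux}=(1-x)\frac{\prod_u(1-b_ux)}{\prod_u(1-a_ux)}.
\]
The left side of \eqref{renew} is the coefficient of $x^k$ in $-\log(1-Ex^G)$, which equals
\[
\frac1k\Big(1+\sum_ub_u^k-\sum_ua_u^k\Big).
\]
The $b_u$ interlace the non-negative numbers $a_u$, so $\sum b_u^k\le\sum a_u^k$. This proves \eqref{renew}. The sum in \eqref{varN} is thus at most $\Lambda+2$, and the first bound follows.

\emph{The entry $\widehat\omega_{ij}$.} The same expansion applies with a path in place of a cycle. The term of order $d$ is
\[
\frac{(-1)^d}{(n)_d}\sum_{l_1,\dots,l_d\ \mathrm{distinct}}\ \sum_{u_0,\dots,u_d}x_{u_0}w_{u_d}\,\pi'(u)\prod_{m=1}^d\chi^{l_m}_{u_{m-1}u_m}.
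\]
Here $x$ and $w$ are the columns $i$ and $j$ of $\Sigma^{-1/2}$ expressed in the eigenbasis, so that $\|x\|^2=\omega_{ii}$ and $\|w\|^2=\omega_{jj}$. The weight $\pi'(u)$ is the probability that independent geometric variables with parameters $t_{u_0},\dots,t_{u_d}$ sum to at most $K_3$.

All terms of \eqref{wick} are non-negative. We may therefore bound the second moment by replacing $\pi'$ by $1$, and $x,w$ by their entrywise absolute values. Regard the two end slots as a pair of $\mathfrak m_0$ that carries the matrix $xw^T$ in place of the identity. Each cycle of $\mathfrak m_0\cup\mathfrak m$ then contributes the trace of a product of the matrices it carries, possibly transposed. The one or two cycles that carry a copy of $xw^T$ together contribute at most $\omega_{ii}\omega_{jj}$, and every other cycle contributes $p$. By \eqref{match}, the second moment of the term of order $d$ is at most $2d\,\omega_{ii}\omega_{jj}\,e\,p^{d-1}/(n)_d$. Summing over $d<K_3$ gives the second bound.
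\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop5}]
Put $\zeta=n^{7/8}$ and $\tau=E\tr(\zeta I+YY^T)^{-1}$, so that $\tau\le n^{1/8}$. Write $Y=X\Sigma^{1/2}$, where $X$ has independent standard normal entries. Since $\|YU\|\le\zeta^{1/2}/2$, each entry of $U$ is a $\zeta^{-1/2}$-Lipschitz function of $X$. By Gaussian concentration, all entries of $U-EU$ are at most $Cn^{-3/8}$ in absolute value, with probability at least $1-C/n$.

In an eigenbasis of $\Sigma$ the matrix $EU$ is diagonal, by symmetry under sign changes of the columns. In that basis $U_{uu}=(1+t_uq_u)^{-1}$, where
\[
q_u=X_u^T(\zeta I+Y_{-u}Y_{-u}^T)^{-1}X_u .
\]
Given $Y_{-u}$, this has mean $\tr(\zeta I+Y_{-u}Y_{-u}^T)^{-1}$ and variance at most $2n/\zeta^2$. Removing one column changes $\tr(\zeta I+YY^T)^{-1}$ by at most $1/\zeta$. By the Efron--Stein inequality, that trace has variance at most $p/\zeta^2$. Hence $E|q_u-\tau|\le Cn^{-3/8}$, and
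\[
\|EU-\bar U\|\le Cn^{-3/8},\qquad \bar U=(I+\tau\Sigma)^{-1}.
\]
The diagonal entries of $\bar U$ are at least $n^{-1/8}/2$. On the event above, the correlations of $U$ and $\bar U$ therefore differ by at most $Cn^{-1/4}$.

Next, $0\preceq\Omega-\tau\bar U\preceq(\tau\eta)^{-1}\Omega$. So the correlations of $\bar U$ and $\Omega$ differ by at most $C/(\tau\eta)$. It remains to bound $1/\tau$. From $E\tr U=p-n+\zeta\tau$ we get
\[
\frac1{1+\tau}\le\frac{\tr\bar U}p\le\frac{p-n}n+n^{-1/8}\tau+Cn^{-3/8}.
\]
Treating the cases $\tau\le n^{1/16}$ and $\tau>n^{1/16}$ separately gives $(1+\tau)^{-1}\le(p-n)/n+Cn^{-1/16}$. If the right side is at most $1/2$, then $1/\tau$ is at most twice the right side and the result follows. Otherwise the result is trivial.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm2}]
Let $\widetilde\Sigma=\Sigma/(20s)$ and $\eta=1/(4K_2)$. We have $K_2\le Cs^3\log n$ and $(p-n)/n\le1/(s^5\log n)$. Thus, for large $n$, we have $p\le2n$ and $K_3\le\sqrt n$, and
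\[
(p/n)^{K_2}\le C,\qquad (p/n)^{K_3}\le n^{C/s^2},\qquad \Lambda\ge\log s.
\]
By Proposition~\ref{prop4}, $\var(\widehat N)\le C/\log s$ whenever $\widetilde\Sigma\preceq I$. To prove (i) and (ii) we distinguish three cases.

First suppose that $\|\widetilde\Sigma\|>1$. Then $\|S\|$ exceeds a chi-squared variable with $n$ degrees of freedom, so $\Pr(\mathcal C)\le8/n$.

Next suppose that $\widetilde\Sigma\preceq I$ has an eigenvalue $t<\eta$. Then $\tr(I-\widetilde\Sigma)^k\ge1-kt\ge3/4$ for all $k\le K_2$. Hence $E\widehat N\ge3/4$, and Chebyshev's inequality gives $\Pr(\mathcal C)\le C/\log s$.

Last suppose that $\eta I\preceq\widetilde\Sigma\preceq I$. The bound in Proposition~\ref{prop5} is then at most $C/s^2$, which is below $1/s$ for large $n$. This gives (i). The bias of $\widehat\omega_{ij}$ is at most
\[
\|(I-\widetilde\Sigma)^{K_3}\widetilde\Sigma^{-1}\|\le\eta^{-1}e^{-\eta K_3}\le4K_2/n.
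\]
By Proposition~\ref{prop4} its variance is at most $CK_2^2K_3^2\,n^{-1+C/s^2}=n^{-1+o(1)}$. Chebyshev's inequality gives (ii).

For (iii), the eigenvalues of $\widetilde\Sigma$ lie in $[1/(20s^2),1/20]$. Therefore $E\widehat N\le p\exp\{-K_1/(20s^2)\}\le1/p$. A standard Gaussian $n\times p$ matrix with $p\le2n$ has norm at most $3\sqrt n$ with probability at least $1-e^{-cn}$, and on that event $\|S\|\le9n/20$. One more use of Chebyshev's inequality completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm3} and Corollary~\ref{cor1}]
Let $\beta_n\to0$, and reject when $\mathcal C$ occurs and $|\widehat\omega_{ij}|>n^{-1/2+\epsilon/2}$. By Theorem~\ref{thm2}(ii), the size tends to zero uniformly on $\mathcal H_0$. On $\mathcal H_1$, once $s\ge L$, we have $20s|\omega_{ij}|\ge|\rho_{ij}|\ge n^{-1/2+\epsilon}$. Parts (ii) and (iii) then show that the power tends to one uniformly. Hence $\mathcal R_n\to0$.

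For the converse we first locate $\Pi_\Psi$ when $\Psi$ is fixed and $\delta/p\to A\in(1,\infty)$. By the standard limits for the extreme eigenvalues of a Wishart matrix, those of $\Sigma_{bb}$ converge in probability to $\{(\sqrt A+1)/(\sqrt A-1)\}^{\pm1}$. Non-integer degrees of freedom are covered by comparison with the neighbouring integers: a Wishart matrix is stochastically increasing, in each of its ordered eigenvalues, in its degrees of freedom. Also $\tr(B^TB)\to\tr\Psi/(A-1)$ in probability. Since
\[
\Sigma=\begin{pmatrix}I&B^T\\0&I\end{pmatrix}\begin{pmatrix}\Psi&0\\0&\Sigma_{bb}\end{pmatrix}\begin{pmatrix}I&0\\B&I\end{pmatrix},
\]
the spectrum of $\Sigma$ lies in a fixed compact subset of $(0,\infty)$ with probability tending to one.

Now take $\Psi$ with equal diagonal entries, determinant one and correlation $\bar\rho$. Its eigenvalues are $\{(1+\bar\rho)/(1-\bar\rho)\}^{\pm1/2}$, which lie in $(1/L,L)$. With $\delta=Ap$ and $A$ a large fixed integer, it follows that $\Pi_\Psi(\mathcal H_1)\to1$. For the null prior of Theorem~\ref{thm1} we obtain
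\[
\mathcal R_n\ge1-\TV(P_{\Pi_\Psi},P_{\Pi_0})-o(1).
\]
Along any subsequence on which $\beta_n$ is bounded away from zero, $\log\min(n,p-n)\sim\log n$ and
\[
\frac{np}{\{(p-n)\log n\}^2}=\frac1{\beta_n^2}+\frac1{\beta_n\log n}.
\]
By Theorem~\ref{thm1}, the total variation distance stays bounded away from one along that subsequence, and it tends to zero if $\beta_n\to\infty$. This proves Theorem~\ref{thm3}.

For the corollary, recall that a likelihood ratio $dP/dP'$ tends to infinity in $P$-probability exactly when $\TV(P,P')\to1$. If $\beta_n\to0$, the test above separates $P_{\Pi_\Psi}$ from every $P_{\Pi_0}$, because $\Pi_\Psi$ concentrates on well-conditioned matrices with a fixed non-zero $\rho_{ij}$. Otherwise Theorem~\ref{thm1} gives null priors for which the distance does not tend to one. This proves (i). If $\beta_n\to\infty$, Theorem~\ref{thm1} gives $\TV(P_{\Pi_\mu},P_{\Pi_0})\to0$. The likelihood ratio then tends to one in probability under both laws, which proves (ii).
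\end{proof}

\end{document}
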